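\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{exm}{Example}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\title{A short proof of the large deviation bound for the least squares
estimator in continuous-time models with sub-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential bound of Ivanov and Orlovskyi for the least squares
estimator in nonlinear regression with sub-Gaussian noise is proved from
first principles. One application of the Cauchy--Schwarz inequality takes
the place of the usual chaining construction. The same proof gives a sharp
constant in the exponent.
\end{abstract}

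\section{Introduction}

An exponential bound for the tails of a parametric estimator is usually
obtained by estimating the supremum of a random field away from the true
parameter value. For maximum likelihood estimators this method is developed
in the monograph of Ibragimov and Has'minskii~\cite{IH}. Sieders and
Dzhaparidze~\cite{SD} carried it over to $M$-estimators and applied it to
the least squares estimator (l.s.e.) in nonlinear regression, for which
earlier bounds are due to Ivanov~\cite{Iv76} and Prakasa Rao~\cite{PR}.

Dependent, jointly strictly sub-Gaussian (j.s.s.-G.) errors were treated by
Ivanov~\cite{Iv17} in discrete time and by Ivanov and Orlovskyi~\cite{IO} in
continuous time. The main result of~\cite{IO}, Theorem~1, is proved there by
estimating all moments of the increments of the contrast and then invoking
Theorem~2.1 of~\cite{SD}. That theorem contains the essential difficulty. It
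rests, in turn, on an estimate for the modulus of continuity of a random
field.

Another approach goes through metric entropy, see van de Geer~\cite{vdG}.
The most direct argument known to us, and the closest to ours, is that of
Golubev and Spokoiny~\cite[Theorems~2.2 and~2.3]{GS}. They bound an
exponential moment of the maximum over a small ball and then add up the local
bounds. The local bound is proved by chaining, with a sequence of nets and a
weighted series of their entropies.

We keep the passage from local to global bounds, but obtain the local bound
in one step. On a finite set, the best constant $M$ in this bound is finite,
and a single subdivision shows that $M\le c\sqrt M$. Chains of nets, entropy
series, moments of increments and moduli of continuity are then not needed.
Beyond elementary integration theory, the proof of the main theorem uses only
the inequalities of Markov and Cauchy--Schwarz.

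The idea of bounding a maximum recursively by the maxima over its parts is
old. For partial sums and one-parameter processes see
M\'oricz~\cite{Mo79,Mo94} and M\'oricz, Serfling and Stout~\cite{MSS}.
Estimating a best constant by a smaller power of itself is also a familiar
device in analysis, where it is a form of induction on scales. Our
contribution is the short proof that results from combining the two.

The setting and notation are those of~\cite{IO}. One observes
\begin{equation}\label{model}
X(t)=a(t,\theta)+\varepsilon(t),\qquad t\in[0,T].
\end{equation}
Here $\theta$ lies in a bounded open convex set $\Theta\subset\mathbb R^q$
with closure $\Theta^c$, the function $a$ is continuous on
$\mathbb R_+\times\Theta^c$, and $a(t,\cdot)\in C^1(\Theta)$. Integrals
without limits are taken over $[0,T]$.

\smallskip
{\bf N1.} The process $\varepsilon(t)$, $t\in\mathbb R$, has mean zero and is
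continuous both in mean square and almost surely (a.s.).

\begin{defin}
An l.s.e.\ is a random vector $\theta_T\in\Theta^c$ that minimizes
$Q_T(\tau)=\int[X(t)-a(t,\tau)]^2dt$ over $\tau\in\Theta^c$.
\end{defin}

The error $\theta_T-\theta$ is normalized by the matrix
\[
d_T(\theta)=\diag\bigl(d_{1T}(\theta),\dots,d_{qT}(\theta)\bigr),\qquad
d_{iT}^2(\theta)=\int\Bigl(\frac{\partial a(t,\theta)}{\partial\theta_i}\Bigr)^2dt,
\]
whose diagonal entries are taken to be finite and positive for the values of
$T$ under consideration.

Section~\ref{s2} contains the complete proof of the main theorem.
Section~\ref{s3} states its consequence for a stationary noise. In
Section~\ref{s4} an example shows that the constant obtained in the exponent
cannot be increased.

\section{Large deviations under a jointly strictly sub-Gaussian noise}\label{s2}

\begin{defin}[see \cite{BK}]\label{jssg}
A centered process $\varepsilon$ is j.s.s.-G.\ if every finite linear
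combination $\xi$ of its values satisfies
$Ee^{\xi}\le\exp\{\frac12E\xi^2\}$.
\end{defin}

{\bf N2(i)} The process $\varepsilon$ is j.s.s.-G.

\hspace*{5mm}{\bf(ii)} There is $d_0>0$ such that the covariance
$B(t,s)=E\varepsilon(t)\varepsilon(s)$ satisfies
\[
\iint B(t,s)\Delta(t)\Delta(s)\,dt\,ds\le d_0\int\Delta^2(t)\,dt,
\qquad T>0,\quad \Delta\in L_2([0,T]).
\]

The first lemma is standard. We include its proof, which is the one given
in~\cite{IO}.

\begin{lemma}\label{l1}
Under {\bf N1} and {\bf N2}, every continuous function $\Delta$ on $[0,T]$
satisfies
\[
E\exp\Bigl\{\int\Delta(t)\varepsilon(t)\,dt\Bigr\}
\le\exp\Bigl\{\frac{d_0}2\int\Delta^2(t)\,dt\Bigr\}.
\]
\end{lemma}

\begin{proof}
The Riemann sums $\xi_n$ of $\int\Delta\varepsilon\,dt$ converge to this
integral a.s. Their variances are Riemann sums of the continuous function
$B(t,s)\Delta(t)\Delta(s)$. Let $n\to\infty$ in
$Ee^{\xi_n}\le\exp\{\frac12E\xi_n^2\}$, using Fatou's lemma, and apply
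{\bf N2(ii)}.
\end{proof}

The next lemma is the local bound. Bounds of this kind are well known
(compare \cite[Section~5.1]{GS}), and the simplification lies in the proof.
We write $\|u\|$ for the Euclidean norm and $|u|=\max_i|u_i|$. Diameters
refer to $|\cdot|$, and cubes are closed and parallel to the axes.

\begin{lemma}\label{l2}
Let $\rho\in(0,1]$, and let $Z$ be an a.s.\ continuous random field on a
subset $S$ of a cube of side $h$ in $\mathbb R^q$. Suppose that
\begin{equation}\label{incr}
Ee^{\lambda(Z(u)-Z(v))}\le\exp\bigl\{\lambda^2(|u-v|/h)^{2\rho}\bigr\},
\qquad u,v\in S,\quad\lambda>0.
\end{equation}
Then for each $v\in S$
\[
E\sup_{u\in S}e^{Z(u)-Z(v)}\le C:=e^4n^{2q},
\qquad\text{where } n=\lceil2^{1/\rho}\rceil .
\]
\end{lemma}

\begin{proof}
By continuity and monotone convergence we may assume that $S$ is finite.
Call a triple $(A,w,\lambda)$ admissible if $w\in A\subset S$, $\lambda>0$
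and $\lambda(\diam A/h)^\rho\le1$. Let $M$ be the supremum of
\[
E\max_{u\in A}e^{\lambda(Z(u)-Z(w))}
\]
over all admissible triples. Replacing the maximum by a sum, we see from
\eqref{incr} that $M\le e\cdot\#S<\infty$.

Take an admissible triple. Enclose $A$ in a cube of side $\diam A$ and cut
this cube into $n^q$ equal cubes. This covers $A$ by at most $n^q$ nonempty
subsets $A_j$ with $(\diam A_j)^\rho\le\frac12(\diam A)^\rho$. Choose
$w_j\in A_j$. The triples $(A_j,w_j,2\lambda)$ are admissible, so the
Cauchy--Schwarz inequality and \eqref{incr} give
\[
E\max_{u\in A}e^{\lambda(Z(u)-Z(w))}
\le\sum_jE\Bigl[e^{\lambda(Z(w_j)-Z(w))}\max_{u\in A_j}e^{\lambda(Z(u)-Z(w_j))}\Bigr]
\le n^q\sqrt{e^4}\,\sqrt M .
\]
Thus $M\le e^2n^q\sqrt M$, that is, $M\le C$. It remains to note that
$(S,v,1)$ is admissible.
\end{proof}

We now recall the conditions imposed in \cite{IO}, after \cite{SD}, on the
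regression function. Put $U_T(\theta)=d_T(\theta)(\Theta^c-\theta)$ and
consider the shells
\[
\Gamma_{T,\theta,R}=\{u\in U_T(\theta):R\le\|u\|\le R+1\}.
\]
For $u,v\in U_T(\theta)$ let
\[
\Delta(t,u)=a\bigl(t,\theta+d_T^{-1}(\theta)u\bigr)-a(t,\theta),\qquad
\Phi_T(u,v)=\int\bigl(\Delta(t,u)-\Delta(t,v)\bigr)^2dt .
\]
The class $G$ consists of the functions $g_T(R)$, $T,R>0$, such that

1) $g_T(R)\uparrow\infty$ as $R\to\infty$, for each $T$;

2) $R^re^{-g_T(R)}\to0$ as $R,T\to\infty$, for each $r>0$.

\noindent
Fix $g\in G$, numbers $\delta\in(0,\frac12)$, $\varkappa>0$, $\rho\in(0,1]$,
and a polynomial $\gamma$ that does not depend on $T,\theta,u,v$. The
following conditions refer to all $T>T_0$ and $R>R_0$, where $T_0,R_0\ge0$.

\smallskip
{\bf R1(i)} $\Phi_T(u,v)\le\gamma(R)\|u-v\|^{2\rho}$ whenever
$u,v\in\Gamma_{T,\theta,R}$ and $\|u-v\|\le\varkappa$.

\hspace*{5mm}{\bf(ii)} $\Phi_T(u,0)\le\gamma(R)$ on $\Gamma_{T,\theta,R}$.

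{\bf R2.} $\Phi_T(u,0)\ge2d_0\delta^{-2}g_T(R)$ on $\Gamma_{T,\theta,R}$.

\begin{thm}\label{t1}
Assume {\bf N1}, {\bf N2}, {\bf R1(i)} and {\bf R2}, and let
$0<b_0<1/(4\delta^2)$. Then there is a constant $B_0$ such that
\begin{equation}\label{main}
P\bigl\{\|d_T(\theta)(\theta_T-\theta)\|\ge R\bigr\}\le B_0\exp\{-b_0g_T(R)\},
\qquad T>T_0,\quad R>R_0 .
\end{equation}
\end{thm}

Theorem~1 of \cite{IO} assumes {\bf R1(ii)} as well, and asserts that for
each $\beta>0$ the bound \eqref{main} holds with some positive
$b_0\ge\rho/(\rho+q)-\beta$. Since $\delta<\frac12$, it follows from
Theorem~\ref{t1} by taking $b_0=1$.

\begin{proof}
Replacing $g$ by $\max(g,0)$, we may assume that $g\ge0$. Choose
$\eta\in(0,1)$ and $\alpha>0$ with $(1-\eta)/(4\delta^2)=b_0+\alpha$, and set
\[
u_T=d_T(\theta)(\theta_T-\theta),\qquad
Y(u)=\frac1{2d_0}\int\Delta(t,u)\varepsilon(t)\,dt,\qquad
m(u)=\frac{\Phi_T(u,0)}{8d_0}.
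\]
The function $m$ and almost all paths of $Y$ are continuous on the compact
set $U_T(\theta)$. The inequality $Q_T(\theta_T)\le Q_T(\theta)$ reads
\begin{equation}\label{basic}
Y(u_T)\ge2m(u_T),
\end{equation}
while Lemma~\ref{l1} gives
\begin{equation}\label{mgf}
Ee^{Y(v)}\le e^{m(v)},\qquad
Ee^{\lambda(Y(u)-Y(v))}\le\exp\{\lambda^2\Phi_T(u,v)/(8d_0)\}.
\end{equation}

Fix an integer $k\ge1$ so large that, for all $R>0$, the number
$h=(R+2)^{-k}$ satisfies
\[
\sqrt q\,h\le\varkappa,\qquad \gamma(R)(\sqrt q\,h)^{2\rho}\le8d_0\eta^2 .
\]
Let $T>T_0$ and $R>R_0$. The shell $\Gamma_{T,\theta,R}$ is covered by
$\lceil2(R+1)/h\rceil^q\le(R+2)^p$ cubes of side $h$, where $p=q(k+2)$. Let
$S$ be a nonempty intersection of the shell with one of them. By {\bf R1(i)}
and \eqref{mgf}, Lemma~\ref{l2} applies to $Z=Y/\eta$ on $S$.

Let $v$ be a point at which $m$ attains its minimum on $S$. If $u_T\in S$,
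then $\max_SY\ge2m(v)$ by \eqref{basic}, and hence
\[
Y(v)\ge(2-\eta)m(v)\qquad\text{or}\qquad\max_{u\in S}\bigl(Z(u)-Z(v)\bigr)\ge m(v).
\]
Markov's inequality, with \eqref{mgf} for the first event and Lemma~\ref{l2}
for the second, yields
\[
P\{u_T\in S\}\le e^{-(1-\eta)m(v)}+Ce^{-m(v)}\le(1+C)e^{-(1-\eta)m(v)} .
\]
By {\bf R2}, $m(v)\ge g_T(R)/(4\delta^2)$. Adding over the cubes, we obtain
\begin{equation}\label{shell}
P\{u_T\in\Gamma_{T,\theta,R}\}\le(1+C)(R+2)^pe^{-(b_0+\alpha)g_T(R)} .
\end{equation}

It remains to add over the shells. By property~2), there are $T_1$ and
$R_1>0$ such that $(R+2)^{p+2}e^{-\alpha g_T(R)}\le1$ for $T>T_1$, $R>R_1$.
Since $\Theta$ is bounded and $d_{iT}(\theta)$ is nondecreasing in $T$, we
can enlarge $R_1$ so that the shells with $T\le T_1$, $R>R_1$ are empty. Then
$(R+2)^{p+2}e^{-\alpha g_T(R)}\le K:=(R_1+2)^{p+2}$ for every nonempty shell.
Therefore \eqref{shell} and property~1) give
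\[
P\{\|u_T\|\ge R\}\le(1+C)K\sum_{j=0}^\infty\frac{e^{-b_0g_T(R+j)}}{(R+j+2)^2}
\le(1+C)K\,e^{-b_0g_T(R)} .\qedhere
\]
\end{proof}

The particular form of $d_T(\theta)$ was used only for $T\le T_1$. For
$T>T_1$ the proof works with any invertible normalizing matrix, and $B_0$
depends only on $q,\rho,\varkappa,\delta,d_0,\gamma,g$ and $b_0$.

Now let $s_T$ be a diagonal matrix with positive diagonal entries, and define
$U_T(\theta)$ and $\Phi_T$ with $s_T$ in place of $d_T(\theta)$.

\smallskip
{\bf R3.} For some $0<c_0<c_1<\infty$, all $T>T_0$ and all
$u,v\in U_T(\theta)$,
\[
c_0\|u-v\|^2\le\Phi_T(u,v)\le c_1\|u-v\|^2 .
\]

The following result sharpens Theorem~2 of \cite{IO}, where the limiting
value of $b$ is $c_0/(8d_0(1+q))$.

\begin{thm}\label{t2}
Assume {\bf N1}, {\bf N2} and {\bf R3}, and let $0<b<c_0/(8d_0)$. Then there
is a constant $B_1$ such that
\[
P\bigl\{\|s_T(\theta_T-\theta)\|\ge R\bigr\}\le B_1e^{-bR^2},
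\qquad T>T_0,\quad R>0 .
\]
\end{thm}

\begin{proof}
Take $R_0=0$ and any $\delta\in(0,\frac12)$. Then {\bf R1(i)} holds with
$\rho=\varkappa=1$, $\gamma=c_1$, and {\bf R2} holds with
$g_T(R)=\delta^2c_0R^2/(2d_0)$. As $g$ does not depend on $T$, we can take
$T_1=T_0$ in the preceding proof, which therefore applies to $s_T$. Choose
$b_0=2d_0b/(\delta^2c_0)<1/(4\delta^2)$.
\end{proof}

Exponents that do not depend on the dimension already occur in \cite{GS}. The
function $m$ above corresponds to the Gaussian rate function in Example~1.3
of that paper.

\section{Large deviations under a stationary noise}\label{s3}

For a stationary noise, the constant $d_0$ can be read off from the spectrum,
as in \cite[Section~3]{IO}.

\smallskip
{\bf N3.} The process $\varepsilon$ is stationary with covariance
$B(t)=\int_{\mathbb R}e^{i\lambda t}f(\lambda)\,d\lambda$, and
$f_0=\sup_\lambda f(\lambda)<\infty$.

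\begin{cor}\label{c1}
Theorems~\ref{t1} and~\ref{t2} remain true with $d_0=2\pi f_0$ if
{\bf N2(ii)} is replaced by {\bf N3}. In particular, Theorem~\ref{t2} then
holds for every positive $b<c_0/(16\pi f_0)$.
\end{cor}

\begin{proof}
Plancherel's identity gives {\bf N2(ii)}:
\[
\iint B(t-s)\Delta(t)\Delta(s)\,dt\,ds
=\int_{\mathbb R}f(\lambda)\Bigl|\int e^{i\lambda t}\Delta(t)\,dt\Bigr|^2d\lambda
\le2\pi f_0\int\Delta^2(t)\,dt .\qedhere
\]
\end{proof}

\section{An example}\label{s4}

We show that, for every $\delta\in(0,\frac12)$, the number $1/(4\delta^2)$ in
Theorem~\ref{t1} cannot be replaced by a larger one, even if {\bf R1(ii)} is
assumed.

\begin{exm}
Consider the estimation of a phase: $q=1$, $\Theta=(-\pi,\pi)$, $\theta=0$
and $a(t,\tau)=\cos(t+\tau)$. Let $\varepsilon$ be a continuous centered
stationary Gaussian process with spectral density
$f(\lambda)=\lambda^2e^{-\lambda^2}$. Then {\bf N1} and {\bf N2} hold with
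$d_0=2\pi f_0=2\pi f(1)$.

Let $T>T_0=2$ and $d_T=d_T(0)$. For every real $c$ we have
$|\int\sin^2(t+c)\,dt-T/2|\le\frac12$. It follows that
$|d_T^2-T/2|\le\frac12$ and
\[
\Phi_T(u,v)\le Td_T^{-2}(u-v)^2\le4(u-v)^2,\qquad
\Phi_T(u,0)\ge2(T-1)\sin^2\frac{u}{2d_T}.
\]
Put $\sigma(x)=\sin(x/2)$ for $0\le x\le\pi$ and $\sigma(x)=x/\pi$ for
$x>\pi$. Then both parts of {\bf R1} hold, and {\bf R2} holds with
\[
g_T(R)=\delta^2d_0^{-1}(T-1)\,\sigma^2(R/d_T).
\]
For $T\le2$ set $g_T=g_3$. Since $\sigma$ increases and $\sigma(x)\ge x/\pi$,
we have $g\in G$.

Let $T\to\infty$ along multiples of $2\pi$, and put
$z_T=\frac2T\int X(t)e^{-it}dt$. Up to a term that does not depend on $\tau$,
the function $Q_T(\tau)$ equals $-T\operatorname{Re}(e^{-i\tau}z_T)$, so
$\theta_T=\arg z_T$ a.s. The point $z_T$ is a Gaussian vector in the complex
plane with mean $1$, and for each $\tau$
\begin{align*}
T\operatorname{Var}\operatorname{Re}(e^{-i\tau}z_T)
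&=\frac2T\iint B(t-s)\bigl[\cos(t-s)+\cos(t+s+2\tau)\bigr]dt\,ds\\
&\to2\int_{\mathbb R}B(x)\cos x\,dx=2d_0 .
\end{align*}
Here we used the integrability of $B$. The double integral containing the
second cosine is bounded by $\int_{\mathbb R}|B(x)|\,dx$, as one sees by
integrating first with $t-s$ fixed. Hence the density $\varphi_T$ of $z_T$
satisfies
\[
T^{-1}\ln\varphi_T(z)\to-|z-1|^2/(4d_0)
\]
uniformly on bounded sets, where $|\cdot|$ now denotes the complex modulus.

Fix $\omega\in(0,\pi)$. The angle $\{|\arg z|>\omega\}$ contains a disc in
every neighbourhood of the origin. Integrating $\varphi_T$ over such discs,
we get
\[
\liminf T^{-1}\ln P\{|\theta_T|\ge\omega\}\ge-\frac1{4d_0}.
\]
On the other hand, \eqref{main} with $R=\omega d_T$ bounds the same lower
limit from above by $-b_0\delta^2d_0^{-1}\sin^2(\omega/2)$. Letting
$\omega\uparrow\pi$, we conclude that \eqref{main} can hold only if
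$b_0\le1/(4\delta^2)$.
\end{exm}

\end{document}
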